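# A square-root law for the quantum limit to incoherent optical imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can the best quantum measurement improve on a camera when the object is arbitrary? I answer this question for incoherent imaging through a clear circular aperture, in any dimension and for a field of view of any size. Up to logarithmic factors, the Helstrom information operator of the semiparametric model is the square root of the Fisher information operator of direct imaging, and one fixed mode sorter attains it for all parameters at once. The law has nonasymptotic versions that allow biased estimators and collective measurements. The minimax error of a camera determines the quantum minimax error of every continuous linear parameter, and for general imaging tasks $N$ optimally measured photons are worth about $N^2$ photons on a camera. The proof converts digital filters into optical measurements by means of the Ohsawa–Takegoshi extension theorem.

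## I. Introduction

Sorting light into spatial modes before detection can reveal much more about an incoherent object than recording its image [1,2]. Tsang [3] showed that the advantage of such spatial-mode demultiplexing (SPADE) survives when the object has infinitely many unknown parameters, by computing semiparametric Cramér–Rao bounds (CRBs) for its moments. He left open the bound for direct imaging through a hard aperture, and he asked whether a quantum semiparametric theory could determine the ultimate limit to incoherent imaging.

That theory now exists [4], but its bound for imaging has been hard to evaluate. For a moment of fixed order, the scaling with the object size is known in the limit of vanishing size [5,6]. For objects of finite size, the bounds [7] and the associated singular values [8] have been computed numerically, and they leave a gap to SPADE. Receivers for general objects have also been optimized numerically [9,10].

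Two special cases suggest a pattern. For subdiffraction objects, the information in direct imaging typically vanishes with twice the exponent of the quantum information [2]. For a wide and nearly uniform object, Gong and coworkers [11] found by an approximate calculation that the quantum information about a Fourier component is proportional to the optical transfer function, while the classical information is proportional to its square. They raised the case of finite objects, whose spectra can be recovered beyond the cutoff, as a further problem.

Here I prove that the pattern is a general law. If $J$ is the Fisher information operator of direct imaging and $K$ is the Helstrom information operator, then

$$K\approx\sqrt J \tag{1.1}$$

in the sense of two-sided operator inequalities (Theorem 1). The lost factors are polynomial in $\ln(1/J)$ and in one regularity parameter. A single passive mode sorter obeys the same law. Theorems 2 and 3 give the corresponding laws for minimax errors and for general decision problems. Quantum measurements therefore offer a quadratic saving of photons in superresolution, and no larger saving is possible.

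The main step is to extend a bandlimited function $u(y)$ to a kernel $B(x,y)$ of size roughly $|u(x)u(y)|^{1/2}$, using the Ohsawa–Takegoshi theorem [12]. Applying that theorem to the diagonal of a product is a known device in complex geometry, used by Demailly, Ein, and Lazarsfeld [13] and by Finski [14]. I am not aware of an earlier use in estimation theory.

Sections II–IV define the model, the sorter, and the information operators. Section V relates filters to observables, Sec. VI proves Eq. (1.1), and Sec. VII treats finite photon numbers. Section VIII discusses limitations, and the Appendices contain the remaining proofs.

## II. Incoherent optical imaging

Let $\mathbb B$ be the closed unit ball in $\mathbb R^d$, and choose units so that the aperture passes the spatial frequencies in $\mathbb B$. The case $d=1$ is the bandlimited example of Ref. [3], and $d=2$ is the Airy pattern. A photon emitted at $y$ has the wavefunction $\psi_y(k)=e^{-ik\cdot y}$ in $L^2(\mathbb B,dk/|\mathbb B|)$. For a finite signed measure $\mu$, define

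$$\rho(\mu)=\int|\psi_y\rangle\langle\psi_y|\,d\mu(y). \tag{2.1}$$

In the weak-source model [1,4], $N$ photons from an object with normalized distribution $F$ are in the state $\rho(F)^{\otimes N}$. Direct imaging yields $N$ independent positions with density

$$f=H*F,\qquad H=\psi^2,\qquad \psi(x)\propto\int_{\mathbb B}e^{ik\cdot x}dk. \tag{2.2}$$

The transfer function $\hat H$ vanishes outside $2\mathbb B$. Inside, it obeys

$$\hat H(k)=\frac{|\mathbb B\cap(\mathbb B+k)|}{|\mathbb B|}\ge(1-|k|/2)^d. \tag{2.3}$$

For $\Lambda\ge1$, call a nonempty compact set *$\Lambda$-regular* if it lies in $\Lambda\mathbb B$ and is a union of compact convex sets, each containing a ball of radius $1/\Lambda$. Fix a known $\Lambda$-regular field of view $\Omega$. It may be small, large, or disconnected. An *object* is any probability measure on $\Omega$. Let $F_0$ be the uniform object, $f_0=H*F_0$, and $\rho_0=\rho(F_0)$.

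Throughout, $C$ and $a$ are positive constants that depend on $d$ alone and may change from line to line. The notation $P\lesssim_n Q$ means $P\le Cn^aQ$.

The supremum norm on $\Omega$ is $\|\cdot\|_\Omega$, the $L^1(F_0)$ norm is $\|\cdot\|_1$, and the $L^2(F)$ and $L^2(f)$ norms are $\|\cdot\|_F$ and $\|\cdot\|_f$. For measures, $\|\mu\|=|\mu|(\Omega)$. An observable $X$ is a bounded self-adjoint operator. I write $\|X\|$ for its operator norm and set

$$\sigma_X(y)=\langle\psi_y|X|\psi_y\rangle,\qquad \|X\|_\rho^2=\operatorname{tr}\rho X^2. \tag{2.4}$$

## III. Prolate mode sorter

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $e_1,e_2,\dots$ be the eigenvalues and orthonormal eigenvectors of $\rho_0$. All the eigenvalues are positive, because $\langle\phi|\psi_y\rangle$ is entire in $y$ and cannot vanish on $\Omega$ unless $\phi=0$.

The conjugation $\phi(k)\mapsto\overline{\phi(-k)}$ fixes every $\psi_y$, so the $e_p$ can be chosen invariant under it. The amplitudes $\alpha_p(y)=\langle e_p|\psi_y\rangle$ are then real. When $\Omega$ is a centered ball, the $e_p$ are Slepian's prolate functions [15]. Helstrom used such modes for incoherent objects [16].

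The sorter separates these modes and interferes them in pairs, as SPADE does for odd moments [17]. Its outcomes $\xi$ are the indices $p$ and the triples $(p,q,\pm)$ with $p<q$. Their probabilities for a source at $y$ are

$$\pi(p,q,\pm|y)=\frac{[\alpha_p(y)\pm\alpha_q(y)]^2}{2q^2},\qquad \pi(p|y)=c_p\,\alpha_p(y)^2, \tag{3.1}$$

where $c_p=1-(p-1)/p^2-\sum_{q>p}q^{-2}\ge1/4$. The corresponding rank-one operators sum to the identity, so this is a measurement by passive linear optics and photon counting. It depends only on $\Omega$.

Write $\pi_\mu(\xi)=\int\pi(\xi|y)\,d\mu(y)$ and $\bar\pi(\xi)=\max_{y\in\Omega}\pi(\xi|y)$. For a real function $g$ of the outcome, define

$$\sigma_g(y)=\sum_\xi g(\xi)\pi(\xi|y),\qquad \|g\|_*^2=\sum_\xi g(\xi)^2\bar\pi(\xi). \tag{3.2}$$

For every object $F$, the sample mean of $g$ is an unbiased estimator of $\int\sigma_g\,dF$ with variance at most $\|g\|_*^2/N$.

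## IV. Semiparametric Cramér–Rao bounds

A perturbation of $F$ is a signed measure $SF$ with a real score $S\in L^2(F)$. The information operators per photon for direct imaging, the sorter, and the quantum state are defined on $L^2(F)$ by

$$
\begin{aligned}
\langle S,JS\rangle_F&=\int\frac{[H*(SF)]^2}{f}\,dx,\\
\langle S,IS\rangle_F&=\sum_\xi\frac{\pi_{SF}(\xi)^2}{\pi_F(\xi)},\\
\langle S,KS\rangle_F&=\sup_X\frac{\langle S,\sigma_X\rangle_F^2}{\|X\|_{\rho(F)}^2}.
\end{aligned}\tag{4.1}
$$

The last expression is the Helstrom information. It bounds the Fisher information of every measurement [18], so $J,I\le K\le1$. The kernel of $J$ is trivial, since the Fourier transform of $SF$ is entire.

For the parameter $\beta=\int b\,dF$, with $b$ centered to have zero mean at the true $F$, the semiparametric CRB for direct imaging is

$$\frac1N\langle b,J^{-1}b\rangle_F=\frac1N\sup_S\frac{\langle b,S\rangle_F^2}{\langle S,JS\rangle_F}, \tag{4.2}$$

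which may be infinite. Replacing $J$ with $I$ gives $\mathrm{CRB}^{(\rm sorter)}$, and replacing it with $K$ gives the quantum bound QCRB [4].

## V. Filters and observables

Let $\mathcal V$ consist of the real continuous functions on $\mathbb R^d$ with distributional Fourier transform supported in $2\mathbb B$ and with finite norm

$$\|b\|_{\mathcal V}=\sup_{y\in\mathbb R^d}|b(y)|(1+|y|)^{-d-1}. \tag{5.1}$$

Let $\mathcal U$ consist of the entire functions on $\mathbb C^d$, real on $\mathbb R^d$, with finite norm

$$\|u\|_{\mathcal U}=\sup_{z\in\mathbb C^d}|u(z)|(1+|z|)^{m}e^{-2|\operatorname{Im}z|},\qquad m=7d+3. \tag{5.2}$$

Averaging a filter $h(x)$ over the camera photons estimates $\int(H*h)\,dF$. Appendix B shows that

$$\|H*h\|_{\mathcal V}\lesssim_\Lambda\|h\|_{f_0},\qquad \|\sigma_X\|_{\mathcal V}\le\|X\|. \tag{5.3}$$

Superresolution requires filters for which $u=H*h$ is much smaller on $\Omega$ than elsewhere. By Eq. (5.3), the camera noise is set by the large values.

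An optical measurement can do better. If $d=1$ and $u\ge0$ is integrable, the Fejér–Riesz factorization gives $u(y)=|\langle\phi|\psi_y\rangle|^2$ for some $\phi$. The observable $|\phi\rangle\langle\phi|$ then has mean $u(y)$ and second moment $\|\phi\|^2u(y)$, which is small wherever $u$ is small. The next lemma obtains this behavior for signed functions in any dimension.

**Lemma 1.** *For each $u\in\mathcal U$ there is an observable $X$ with $\sigma_X=u$ and $\|X\|\le C\|u\|_{\mathcal U}$ such that, for all $y\in\mathbb R^d$ and $0<\epsilon\le1$,*

$$\|X\psi_y\|^2\le C\|u\|_{\mathcal U}\,U_\epsilon(y),\qquad U_\epsilon(z)=\frac{(1+|z|)^{6d+2}}{\epsilon^{2d}}\sup_{|z'-z|\le\epsilon}|u(z')|, \tag{5.4}$$

*where $z'$ is complex.*

*Proof.* I use the Ohsawa–Takegoshi theorem [12] in the following form. Let $\varphi(\zeta,s)$ be plurisubharmonic on $\mathbb C^\nu\times\mathbb C$, and let $v$ be entire on $\mathbb C^\nu$. If the right-hand side below is finite, there is an entire $\tilde v$ with $\tilde v(\zeta,0)=v(\zeta)$ and

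$$\int_{\mathbb C^{\nu+1}}\frac{|\tilde v|^2e^{-\varphi}}{(1+|s|^2)^2}\le C_0\int_{\mathbb C^\nu}|v|^2e^{-\varphi(\cdot,0)}, \tag{5.5}$$

where $C_0$ is an absolute constant.

Assume $\|u\|_{\mathcal U}=1$. On $\mathbb C^d\times\mathbb C^d$, write $w=z+s$ and take the plurisubharmonic weight

$$\varphi=\ln|u(z)|+\ln|u(w)|+(d+1)\ln(1+|z|^2).$$

On $s=0$, the integral of $|u|^2e^{-\varphi}$ equals $\int(1+|z|^2)^{-d-1}$, a finite constant. Apply Eq. (5.5) to $s_1,\dots,s_d$ in turn, adding $2\ln(1+|s_i|^2)$ to the weight after step $i$. The result is an entire function $B$ with $B(z,z)=u(z)$ and

$$\int_{\mathbb C^{2d}}\frac{|B(z,w)|^2}{|u(z)u(w)|\,[(1+|z|)(1+|w|)]^{6d+2}}\le C.$$

The submean inequality on a product of two balls gives

$$|B(z,w)|^2\le C\,U_\epsilon(z)\,U_{\epsilon'}(w),\qquad 0<\epsilon,\epsilon'\le1. \tag{5.6}$$

By Eq. (5.2), $U_1(z)\le C(1+|z|)^{-d-1}e^{2|\operatorname{Im}z|}$. Hence $B$ has norm at most $C$ in $L^2(\mathbb R^{2d})$, and $|B(z,w)|\le Ce^{|\operatorname{Im}z|+|\operatorname{Im}w|}$. By the Paley–Wiener–Schwartz theorem [19], this growth bound confines its Fourier transform to $\mathbb B\times\mathbb B$. Thus $B(x,y)=\langle\psi_x|Y|\psi_y\rangle$ for an operator $Y$ with Hilbert–Schmidt norm at most $C$.

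Plancherel's theorem and Eq. (5.6) give

$$\|Y\psi_y\|^2=C\int_{\mathbb R^d}|B(x,y)|^2dx\le C\,U_\epsilon(y),$$

and likewise for $Y^\dagger$. Take $X=(Y+Y^\dagger)/2$. ∎

Appendix C shows that the fixed sorter can substitute for all these observables, and it also proves a converse.

**Proposition 1.** *Suppose that $\|b\|_{\mathcal V}\le A$ and $\|b\|_1\le\eta A$ with $0<\eta\le1$. Then there is a $g$ with $\sigma_g=b$ on $\Omega$ and*

$$\|g\|_*\lesssim_{\Lambda+\ln(1/\eta)}\sqrt\eta\,A. \tag{5.7}$$

**Proposition 2.** *Let $X$ be an observable, $0<t\le1$, and $\ell=\Lambda+\ln(1/t)$. Then there is a bounded filter $h$ with*

$$\|h\|_\infty\lesssim_\ell t^{-1}\|X\|_{\rho_0},\qquad \|\sigma_X-H*h\|_\Omega\lesssim_\ell t\,\|X\|_{\rho_0}. \tag{5.8}$$

## VI. Square-root law

**Theorem 1.** *Let $F$ be any object with $F\ge F_0/\Lambda$, and define the operator $L=\Lambda+\ln(1/J)$. Then*

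$$C^{-1}L^{-a}\sqrt J\ \le\ I\ \le\ K\ \le\ C\,L^{a}\sqrt J. \tag{6.1}$$

The hypothesis asks only for a positive floor on the brightness within $\Omega$, since $\Lambda$ can always be enlarged. The object need not be smooth and may contain point sources.

*Proof.* The map $\Phi S=H*(SF)/f$ from $L^2(F)$ to $L^2(f)$ has adjoint $\Phi^*h=H*h$, and $J=\Phi^*\Phi$. Write $S=\sum_{j\ge1}S_j$, where $S_j$ is the spectral component with $e^{-2j}<J\le e^{2-2j}$. On this spectral subspace, $\sqrt J$ and $L$ are within constant factors of $e^{-j}$ and $\Lambda+j$.

For the lower bound, set $h=\Phi J^{-1}S_j$. Then $H*h=S_j$ almost everywhere with respect to $F$, and $\|h\|_f\le e^j\|S_j\|_F$. By Eq. (5.3) and $F\ge F_0/\Lambda$, Proposition 1 applies to $H*h$ with $\eta=e^{-j}$ and $A=C\Lambda^ae^j\|S_j\|_F$. It gives a $g$ with $\sigma_g=S_j$ in $L^2(F)$ and $\|g\|_*^2\lesssim_{\Lambda+j}e^j\|S_j\|_F^2$. By the Cauchy–Schwarz inequality,

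$$\|S_j\|_F^4=\Big[\sum_\xi g(\xi)\pi_{SF}(\xi)\Big]^2\le\|g\|_*^2\,\langle S,IS\rangle_F.$$

Therefore $e^{-j}\|S_j\|_F^2\le C(\Lambda+j)^a\langle S,IS\rangle_F$. Dividing by $(\Lambda+j)^{a+2}$ and summing over $j$ proves the first inequality.

For the upper bound, let $\|X\|_{\rho(F)}=1$, so that $\|X\|_{\rho_0}\le\sqrt\Lambda$. For each $j$, take the filter $h$ of Proposition 2 with $t=e^{-j/2}$. Then

$$|\langle S_j,\sigma_X\rangle_F|\le\|\Phi S_j\|_f\|h\|_\infty+\|S_j\|_F\|\sigma_X-H*h\|_\Omega\lesssim_{\Lambda+j}e^{-j/2}\|S_j\|_F.$$

Summing over $j$ and applying the Cauchy–Schwarz inequality with weights $j^{-2}$ gives

$$\langle S,\sigma_X\rangle_F^2\le C\sum_j(\Lambda+j)^ae^{-j}\|S_j\|_F^2.$$

The supremum over $X$ proves the last inequality. ∎

Equation (4.2) turns the theorem into a formula for the quantum bound of every parameter:

$$\frac{\langle b,L^{-a}J^{-1/2}b\rangle_F}{CN}\le\mathrm{QCRB}\le\mathrm{CRB}^{(\rm sorter)}\le\frac{C\langle b,L^{a}J^{-1/2}b\rangle_F}{N}. \tag{6.2}$$

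The quantum bound can thus be read off from the classical imaging operator, without solving for any symmetric logarithmic derivative. The right-hand side can be finite even when the CRB of the camera is infinite.

The map $\Phi$ is Hilbert–Schmidt by Eq. (B1), so $J$ has eigenvalues $J_1\ge J_2\ge\cdots$. By the min–max principle, the $i$th eigenvalues of $I$ and $K$ both equal $\sqrt{J_i}$ within a factor $C[\Lambda+\ln(1/J_i)]^a$. This relates, at all orders, the classical and quantum singular values of the kind computed in Ref. [8].

## VII. Comparison of imaging methods at finite photon numbers

CRBs are local and assume unbiased estimators. The next two theorems have neither restriction, and they need no floor on the brightness.

### A. Linear parameters

Let $b$ be real and continuous on $\Omega$. Define $R(N)$ as the minimax mean-square error for estimating $\int b\,dF$ from $N$ photons, where the worst case is over all objects. A superscript indicates the measurement, and "quantum" allows every collective measurement on $\rho(F)^{\otimes N}$. Define

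$$R^*(N)=\frac1N\max_{1\le M\le N^2}\sqrt M\,R^{(\rm direct)}(M). \tag{7.1}$$

**Theorem 2.** *For all $b$ and $N\ge1$, with $\ell=\Lambda+\ln N$,*

$$C^{-1}\ell^{-a}R^*(N)\le R^{(\rm quantum)}(N)\le R^{(\rm sorter)}(N)\le C\ell^aR^*(N). \tag{7.2}$$

The proof is in Appendix D. The error curve of a camera thus determines the quantum limit, uniformly in the parameter. In particular, for fixed $b$ and $\Omega$,

$$R^{(\rm direct)}(N)=N^{-\gamma+o(1)}\quad\Longrightarrow\quad R^{(\rm quantum)}(N)=N^{-\min(1,2\gamma)+o(1)}. \tag{7.3}$$

For example, take $\Omega=[-1,1]$ and let $b$ be a Gaussian pixel of any fixed width, however far below the diffraction limit. Appendix D shows that the camera error is $N^{-1/2+o(1)}$, so the sorter error is $N^{-1+o(1)}$.

### B. General tasks

Let a task assign a loss $\mathcal L(F,\delta)\in[0,1]$ to each object $F$ and decision $\delta$. Assume only that moving a small fraction of the light changes the loss by little:

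$$|\mathcal L(F,\delta)-\mathcal L(F',\delta)|\le\|F-F'\|. \tag{7.4}$$

An example is the reconstruction of the whole object, with loss equal to the Wasserstein-1 distance divided by $2\Lambda$. Let $\mathcal R(N)$ be the minimax expected loss, with randomized decisions allowed.

**Theorem 3.** *For $N\ge1$ and $0<\epsilon\le1$, there is an integer $\tau\le C\epsilon^{-6}[\Lambda+\ln(N/\epsilon)]^a$ such that, for every task,*

$$\mathcal R^{(\rm sorter)}(\tau N)\le\mathcal R^{(\rm direct)}(N^2)+\epsilon, \tag{7.5}$$

$$\mathcal R^{(\rm direct)}(\tau N^2)\le\mathcal R^{(\rm quantum)}(N)+\epsilon. \tag{7.6}$$

Appendix E proves this by two simulations that do not depend on the task. The sorter counts suffice to synthesize an $N^2$-photon camera image of a nearly identical object. Conversely, a camera image suffices to simulate any quantum measurement on $N$ photons.

The theorem gives exact constants when the errors decay logarithmically. If $\mathcal R^{(\rm direct)}(N)\sim c(\ln N)^{-s}(\ln\ln N)^t$ with $c,s>0$, then choosing $\epsilon=(\ln N)^{-s-1}$ shows that both the quantum risk and the sorter risk are asymptotic to $2^{-s}\mathcal R^{(\rm direct)}(N)$.

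## VIII. Conclusion

For a clear circular aperture, the quantum limit to incoherent imaging follows from the classical limit by a square root. The law holds for information operators, minimax errors, and general tasks. A fixed linear-optical receiver attains it, so adaptive and collective measurements can improve only the stated overhead factors.

The results have limitations. The exponent $a$ produced by the proofs is large, so the inequalities do not predict the gain at modest photon numbers, and the best overhead factors remain unknown. The model assumes a known field of view and excludes crosstalk, dark counts, and light from outside the field. Finally, Lemma 1 uses the convexity and symmetry of the aperture. It would be interesting to find the corresponding law for obstructed pupils and sparse telescope arrays.

## Appendix A: Estimates for bandlimited functions

Wilhelmsen's Markov inequality [20] states that a real polynomial $r$ of degree at most $n$ obeys $\sup|\nabla r|\le(4n^2/w)\sup|r|$ on a convex body of minimal width $w$.

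Let $E$ be $n$-regular and let $r$ be a complex polynomial of degree at most $n$. Applying the inequality to the real parts of $e^{i\theta}r$ gives $\|\partial_jr\|_E\le2n^3\|r\|_E$. Let $E_n$ be the set of complex points within distance $n^{-3}$ of $E$. Then

$$\sup_{E_n}|r|\le C\|r\|_E\lesssim_n\frac1{|E|}\int_E|r|. \tag{A1}$$

The first inequality follows from Taylor expansion and the iterated derivative bound. For the second, take a convex piece of $E$ containing a maximum point of $|r|$. Shrink it toward that point by the ratio $1/(8\sqrt d\,n^4)$. The shrunken piece has volume at least $n^{-5d}/C$, and $|r|\ge\|r\|_E/2$ on it. Also $|E|\le Cn^d$.

Next let $v$ be entire, with scalar or Hilbert-space values, and suppose that $|v(z)|\le Ae^{3|z|}$. Let $T_nv$ be its Taylor polynomial of degree $n\ge50\Lambda$ at the origin. Cauchy's estimate for $\zeta\mapsto v(\zeta z)$ on $|\zeta|=e^2$ gives

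$$|v(z)-T_nv(z)|\le Ae^{6e^2\Lambda}\sum_{i>n}e^{-2i}\le Ae^{-n},\qquad|z|\le2\Lambda. \tag{A2}$$

For scalar $v$, Eqs. (A1) and (A2) imply

$$\sup_{\Omega_n}|v|\lesssim_n\|v\|_1+Ae^{-n}. \tag{A3}$$

Now set $\ell_p=\Lambda+\ln(1/\lambda_p)$ and $n=\lceil50\ell_p\rceil$. Since $\|\psi_z\|\le e^{|z|}$, Eq. (A3) applies to $\alpha_p$ with $A=1$, and $\|\alpha_p\|_{F_0}^2=\lambda_p$. Moreover, $T_n\psi_y$ lies in a fixed subspace of dimension at most $(n+1)^d$. By Eq. (A2), at most that many eigenvalues of $\rho_0$ exceed $e^{-2n}$. Hence

$$\|\alpha_p\|_\Omega\lesssim_{\ell_p}\sqrt{\lambda_p},\qquad p\le C\ell_p^d. \tag{A4}$$

Grouping the modes according to $te^{-i-1}\le\sqrt{\lambda_p}<te^{-i}$ for $i\ge0$ then gives

$$\sum_{p:\,\lambda_p<t^2}\ell_p^a\sqrt{\lambda_p}\lesssim_{\Lambda+\ln(1/t)}t,\qquad0<t\le1. \tag{A5}$$

## Appendix B: Filters for direct imaging

Let $\omega(x)=(1+|x|)^{-d-1}$. In terms of Bessel functions, $\psi\propto|x|^{-d/2}\mathsf J_{d/2}(|x|)$ and $|\nabla\psi|\propto|x|^{-d/2}|\mathsf J_{d/2+1}(|x|)|$. These Bessel functions have no common positive zero, and the sum of their squares is asymptotic to $2/(\pi|x|)$. Since $\psi(0)\ne0$, it follows that $\psi^2+|\nabla\psi|^2\ge\omega/C$. The same asymptotics bound $\psi$ and its second derivatives by $C\sqrt\omega$.

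For $r$ below a constant $r_0(d)\le1$, a first-order Taylor expansion therefore shows that the average of $H(x-y)$ over $|y|\le r$ is at least $r^2\omega(x)/C$. The field contains a ball of radius $r_0/\Lambda$, and $\omega(x-y)\le(1+|y|)^{d+1}\omega(x)$ for all $x,y$. Thus $\omega\lesssim_\Lambda f_0$, and

$$H(x-y)\lesssim_\Lambda(1+|y|)^{d+1}f_0(x). \tag{B1}$$

Integrating against $|h|$ gives the first norm bound in Eq. (5.3), and the second is immediate. Both $H*h$ and $\sigma_X$ have spectrum in $2\mathbb B$, because a Schwartz function $\phi$ with $\hat\phi=0$ on $2\mathbb B$ satisfies $H*\phi=0$ and $\rho(\phi\,dy)=0$.

**Lemma 2.** *For $b\in\mathcal V$ and an integer $n\ge50\Lambda$, there is a real filter $h$ such that $u=H*h$ obeys*

$$\|h\|_\infty+\|h\|_{L^2(\mathbb R^d)}+\|u\|_{\mathcal U}\lesssim_n\|b\|_{\mathcal V},\qquad\|b-u\|_\Omega\lesssim_ne^{-n}\|b\|_{\mathcal V}. \tag{B2}$$

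*Proof.* Let $\|b\|_{\mathcal V}=1$, and write $b(y)=\Gamma(e^{ik\cdot y})$ with a distribution $\Gamma$ supported in $2\mathbb B$. By Eq. (5.1), $|\Gamma(\phi)|\le C\|\phi\|_{C^{2d+2}}$ for smooth $\phi$ supported in $3\mathbb B$. For entire $\phi$ and $0<\epsilon\le1$, a smooth cutoff at distance $\epsilon/2$ from $2\mathbb B$ and Cauchy's estimates give

$$|\Gamma(\phi)|\le C\epsilon^{-2d-2}\sup\{|\phi(k)|:k\in\mathbb C^d,\ \operatorname{dist}(k,2\mathbb B)\le\epsilon\}. \tag{B3}$$

Taking $\epsilon=1$ shows that $|b(z)|\le Ce^{3|z|}$.

Let $W(k)=(4-|k|^2)_+^{m+1}$. Use Eq. (B3) with $\epsilon=n^{-3}$, and Eq. (A1) for both $2\mathbb B$ and $(2-n^{-3})\mathbb B$. For polynomials $r$ of degree at most $n$, this gives

$$|\Gamma(r)|\lesssim_n\|r\|_{2\mathbb B}\lesssim_n\Big(\int|r|^2W\,dk\Big)^{1/2}.$$

By the Riesz representation theorem, there is a polynomial $\tilde r$ of degree at most $n$ with $\Gamma(r)=\int r\tilde rW\,dk$ for all such $r$, and $\|\tilde r\|_{2\mathbb B}\lesssim_n1$. Markov's inequality gives $\|\tilde rW\|_{C^m}\lesssim_n1$. Define

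$$u(z)=\int_{2\mathbb B}e^{ik\cdot z}\tilde rW\,dk,\qquad h(x)=\int_{2\mathbb B}e^{ik\cdot x}\frac{\tilde rW}{\hat H}\,dk.$$

Then $u=H*h$. The bounds on $h$ follow from $W\le C\hat H$, by Eq. (2.3). The bound on $\|u\|_{\mathcal U}$ follows from integration by parts. Since $T_nu=T_nb$, Eq. (A2) bounds $b-u$. Finally, replace $h$ and $u$ by their real parts on $\mathbb R^d$. ∎

## Appendix C: Proofs of the propositions

Let $\mathcal X_n$ be the set of outcomes that involve only modes with $\lambda_p\ge e^{-2n}$. By Eq. (A4), there are $Q\le Cn^d$ such modes when $n\ge\Lambda$, and $|\mathcal X_n|=Q^2$.

**Lemma 3.** *Under the hypotheses of Proposition 1, for each integer $n\ge50[\Lambda+\ln(1/\eta)]$ there is a $g$ supported on $\mathcal X_n$ with*

$$\|g\|_*\lesssim_n\sqrt\eta A,\qquad\|b-\sigma_g\|_{\mathcal V}\lesssim_nA,\qquad\|b-\sigma_g\|_\Omega\lesssim_ne^{-n}A. \tag{C1}$$

*Proof.* Let $A=1$ and take $u$ from Lemma 2. Then $\|u\|_1\lesssim_n\eta$, so Eq. (A3) gives $\sup_{\Omega_n}|u|\lesssim_n\eta$. Lemma 1 with $\epsilon=n^{-3}$ yields an $X$ with $\sigma_X=u$, $\|X\|\lesssim_n1$, and $\|X\|_{\rho_0}^2\lesssim_n\eta$.

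For $p,q\le Q$, put $X_{pq}=\operatorname{Re}\langle e_p|X|e_q\rangle$ and

$$g(p,q,\pm)=\pm q^2X_{pq},\qquad g(p)=X_{pp}/c_p.$$

By Eq. (3.1), $\sigma_g=\sigma_{\Pi X\Pi}$, where $\Pi$ projects onto the first $Q$ modes. Equation (A4) gives

$$\|g\|_*^2\le4Q^2\sum_{p,q\le Q}X_{pq}^2\|\alpha_p\|_\Omega^2\lesssim_n\sum_p\lambda_p\|Xe_p\|^2=\|X\|_{\rho_0}^2.$$

This proves the first bound, and Eq. (5.3) proves the second. For $y\in\Omega$, Eqs. (A4) and (A5) give

$$|u(y)-\sigma_g(y)|\le2\|X\|\,\|(1-\Pi)\psi_y\|\lesssim_ne^{-n}.$$

Together with Eq. (B2), this proves the third. ∎

*Proof of Proposition 1.* Apply Lemma 3 repeatedly to its own remainder. Let $n_0=\lceil50[\Lambda+\ln(1/\eta)]\rceil$ and $n_i=100^in_0$. Starting from $(b_0,A_0,\eta_0)=(b,A,\eta)$, step $i$ uses $n=n_i$ and produces $g_i$. Set

$$b_{i+1}=b_i-\sigma_{g_i},\qquad A_{i+1}=Cn_i^aA_i,\qquad\eta_{i+1}=e^{-n_i},$$

with the constants of Eq. (C1). The hypotheses of the lemma hold at each step, and $\|g_i\|_*\le A_{i+1}\sqrt{\eta_i}$.

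Since $i+1\le\ln n_i$, we have $\ln(A_{i+1}/A)\le C\ln^2n_i$, and hence $A_{i+1}\le CAe^{n_i/400}$. For $i\ge1$ this gives $\|g_i\|_*\le CAe^{-n_{i-1}/4}$, and these terms sum to at most $CA\sqrt\eta$. Therefore $g=\sum_ig_i$ converges and obeys Eq. (5.7).

Finally, $\|b_{i+1}\|_\Omega\le A_{i+1}e^{-n_i}\to0$. The map $g\mapsto\sigma_g$ satisfies $\|\sigma_g\|_\Omega\le\|g\|_*$, so $\sigma_g=b$ on $\Omega$. ∎

*Proof of Proposition 2.* Normalize $\|X\|_{\rho_0}^2=\sum_p\lambda_p\|Xe_p\|^2=1$, and let $\Pi$ project onto the modes with $\lambda_p\ge t^2$. Then $\|\Pi X\Pi\|\le1/t$ and $|\langle e_p|X|e_q\rangle|\le\lambda_p^{-1/2}$. By Eqs. (A4) and (A5),

$$\|\sigma_X-\sigma_{\Pi X\Pi}\|_\Omega\le2\sum_{q:\,\lambda_q<t^2}\ \sum_{p\le q}\frac{\|\alpha_p\|_\Omega\|\alpha_q\|_\Omega}{\sqrt{\lambda_p}}\lesssim_\ell t.$$

Apply Lemma 2 to $\sigma_{\Pi X\Pi}$ with $n=\lceil50\ell\rceil$, noting that $e^{-n}/t\le t$. ∎

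## Appendix D: Minimax errors for linear parameters

The proof of Theorem 2 uses the duality between bias–variance bounds and two-point tests, due to Donoho and Liu [21] and developed by Polyanskiy and Wu [22]. Its dyadic decomposition follows the reiteration argument of interpolation theory [23].

Define two seminorms on the continuous functions on $\Omega$, with $c$ ranging over constants:

$$\kappa_M(b)=\inf_{c,h}\Big(\|b-c-H*h\|_\Omega+\frac{\|h\|_{f_0}}{\sqrt M}\Big),\qquad\tilde\kappa_N(b)=\inf_{c,X}\Big(\|b-c-\sigma_X\|_\Omega+\frac{\|X\|_{\rho_0}}{\sqrt N}\Big).$$

I first show that

$$\tilde\kappa_N^2\le30R^{(\rm quantum)}(N),\qquad\kappa_M^2\le30R^{(\rm direct)}(M)\lesssim_\Lambda\kappa_M^2. \tag{D1}$$

The last inequality follows from Eq. (B1), using the sample mean of $c+h$.

For the first, assume $\tilde\kappa_N(b)>0$. The Hahn–Banach theorem gives a signed measure $\mu$ with $\int b\,d\mu=\tilde\kappa_N(b)$ and $|\int v\,d\mu|\le\tilde\kappa_N(v)$ for every continuous $v$. Hence

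$$\mu(\Omega)=0,\qquad\|\mu\|\le1,\qquad|\operatorname{tr}X\rho(\mu)|\le\|X\|_{\rho_0}/\sqrt N.$$

Both $G_0=(F_0+|\mu|/\|\mu\|)/2$ and $G_1=G_0+\mu/2$ are objects.

Consider a one-photon measurement with finitely many nonzero elements $E_\xi$, and let $P_0,P_1$ be its outcome distributions under $G_0,G_1$. Put $r=P_1/P_0-1$, $\chi^2=\sum r^2P_0$, and $X=\sum r(\xi)E_\xi$. Since $X^2\le\sum r(\xi)^2E_\xi$ and $\rho_0\le2\rho(G_0)$,

$$\chi^2=\tfrac12\operatorname{tr}X\rho(\mu)\le\sqrt{\chi^2/(2N)}.$$

Thus $\chi^2\le1/(2N)$, and the affinity $\sum\sqrt{P_0P_1}$ is at least $1-1/(4N)$.

The root fidelity of two states is the infimum of the affinity over finite measurements, and it is multiplicative under tensor products [24]. Every measurement on the $N$ photons therefore has affinity at least $3/4$. The parameter values at $G_0$ and $G_1$ differ by $\tilde\kappa_N/2$. The triangle and Cauchy–Schwarz inequalities then give $(3/4)(\tilde\kappa_N/2)\le2\sqrt R$ for any estimator with worst-case error $R$. This proves the first inequality.

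For direct imaging, the same construction gives $\int(H*\mu)^2/f_0\le1/M$. Hence $\chi^2\le1/(2M)$, and the same argument completes Eq. (D1).

Now set $D=\max_{1\le M\le N^2}M^{1/4}\kappa_M$. By Eq. (D1), $R^*(N)$ equals $D^2/N$ within a factor $C\Lambda^a$.

*Lower bound.* For any $c$ and $X$, Proposition 2 with $t=M^{-1/4}$ gives

$$\kappa_M\le\|b-c-\sigma_X\|_\Omega+C\ell^aM^{-1/4}\|X\|_{\rho_0}.$$

Since $M^{1/4}\le\sqrt N$, it follows that $D\lesssim_\ell\sqrt N\,\tilde\kappa_N$. Equation (D1) now gives the first inequality in Eq. (7.2).

*Upper bound.* Fix $D'>D$. For $0\le j\le j_*=\lfloor\log_2N\rfloor$, use $M=4^j$ to choose a function $b_j$, equal to $H*h_j$ plus a constant, with

$$\|b-b_j\|_\Omega\le D'2^{-j/2},\qquad\|h_j\|_{f_0}\le D'2^{j/2}.$$

Let $v_0=H*h_0$ and $v_j=b_j-b_{j-1}$ for $j\ge1$. Then

$$\|v_j\|_\Omega\lesssim_\Lambda D'2^{-j/2},\qquad\|v_j\|_{\mathcal V}\lesssim_\Lambda D'2^{j/2}.$$

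Here the filter part of $v_j$ is bounded by Eq. (5.3), and its constant part is bounded by evaluating $v_j$ at a point of $\Omega$.

Proposition 1 with $\eta=2^{-j}$ gives $g_j$ with $\sigma_{g_j}=v_j$ on $\Omega$ and $\|g_j\|_*\lesssim_\ell D'$. The sample mean of $\sum_jg_j$, plus the constant $b_0-v_0$, has expectation $\int b_{j_*}dF$. Its squared bias is at most $2D'^2/N$, and its variance is at most $C\ell^aD'^2/N$. Letting $D'\to D$ proves Theorem 2. ∎

*Gaussian pixel.* Let $\Omega=[-1,1]$ and $b(y)=e^{-y^2/(2s^2)}$. In this example $C$ may depend on $s$. Choose $n$ with $n^n=M^{1/2+o(1)}$, so that $C^n=M^{o(1)}$. By Eq. (B3) and Cauchy's estimate on $|z|=n$, every $v\in\mathcal V$ obeys $\|v-T_nv\|_\Omega\le(C/n)^n\|v\|_{\mathcal V}$.

For $j\ge1$, the Chebyshev coefficient of $b$ of order $2j$ has modulus $2e^{-x}\mathsf I_j(x)\ge C^{-j}/j!$, where $x=1/(4s^2)$ and $\mathsf I_j$ is a modified Bessel function. The distance from $b$ to the polynomials of degree $n$ is thus at least $C^{-n}n^{-n/2}$. It is also at most $\kappa_M[1+(C/n)^n\sqrt M]$, so $\kappa_M\ge M^{-1/4+o(1)}$.

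Conversely, $|b^{(i)}(0)|\le C^nn^{n/2}$ for $i\le n$. A Legendre expansion gives a polynomial on $[-2,2]$ of size at most $C^nn^{n/2}$ whose Fourier transform $v$ has $T_nv=T_nb$. Then $\|v\|_{\mathcal V}\le M^{1/4+o(1)}$ and $\|b-v\|_\Omega\le M^{-1/4+o(1)}$. Lemma 2 gives $\kappa_M\le M^{-1/4+o(1)}$, and Eq. (D1) yields $\gamma=1/2$.

## Appendix E: Simulation of one measurement by another

The proof of Theorem 3 follows Le Cam's idea of comparing experiments by simulation [25]. Take $n=\lceil C_1[\Lambda+\ln(N/\epsilon)]\rceil$, with $C_1=C_1(d)\ge50$ sufficiently large.

*Proof of Eq. (7.5).* Let $\check\pi$ be the empirical distribution of $\tau N$ sorter outcomes, and define the seminorm

$$|\nu|^2=\sum_{\xi\in\mathcal X_n}\nu(\xi)^2/\bar\pi(\xi).$$

Then $\mathbb E|\check\pi-\pi_F|^2\le|\mathcal X_n|/(\tau N)$. Choose an object $\check F$ that minimizes $|\check\pi-\pi_{\check F}|$, and put $\mu=\check F-F$. The triangle inequality gives $|\pi_\mu|\le2|\check\pi-\pi_F|$.

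Suppose that $\|H*h\|_1\le1$ and $\|h\|_{f_0}\le N$. Lemma 3 with $A=C\Lambda^aN$ and $\eta=1/N$ gives

$$\Big|\int(H*h)\,d\mu\Big|\le Cn^a\big(\sqrt N|\pi_\mu|+Ne^{-n}\big)\equiv\zeta. \tag{E1}$$

Since $\mathbb E\zeta\lesssim_n\tau^{-1/2}+Ne^{-n}$, a $\tau$ of the stated size makes $\mathbb E\zeta\le\epsilon^3/2$. Then $\zeta\le\epsilon^2/2$ with probability at least $1-\epsilon$. Condition on sorter data for which this holds.

Equation (E1) bounds a linear functional of the pairs $(H*h,h)$ in $L^1(F_0)\oplus L^2(f_0)$, with the norm $\max(\|v\|_1,\|h\|_{f_0}/N)$ on a pair $(v,h)$. Extending it by the Hahn–Banach theorem gives functions $s$ and $r$ with

$$H*\mu=H*(sF_0)+rf_0,\qquad\|s\|_\infty+N\|r\|_{f_0}\le\zeta.$$

Integration shows that $\int s\,dF_0=-\int rf_0\,dx$. Subtracting their means from $s$ and $r$ therefore preserves the identity, and leaves $\|s\|_\infty\le2\zeta$ and $\|r\|_{f_0}\le\zeta/N$. Define

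$$F'=(1-\epsilon)(F+sF_0)+\epsilon F_0,\qquad F''=(1-\epsilon)\check F+\epsilon F_0.$$

Both are objects, $F''$ is known from the data, and $\|F'-F\|\le3\epsilon$.

Their images differ by $(1-\epsilon)rf_0$, and $H*F''\ge\epsilon f_0$. The $\chi^2$ divergence between the images is thus at most $\epsilon^3/(4N^2)$. By Pinsker's inequality, the two laws of $N^2$ camera photons differ by at most $\epsilon$ in the probability of any event.

Draw $N^2$ artificial photons from $H*F''$ and feed them to any camera procedure with worst-case risk $\mathcal R$. Its expected loss at $F'$ is at most $\mathcal R+\epsilon$. By Eq. (7.4), its expected loss at $F$ is at most $\mathcal R+4\epsilon$. The exceptional sorter data add at most $\epsilon$. Replacing $\epsilon$ with $\epsilon/5$ proves Eq. (7.5). ∎

*Proof of Eq. (7.6).* The empirical characteristic function of $M=\tau N^2$ camera photons estimates $\hat H\hat F$ with mean squared error at most $C/M$ in $L^2(2\mathbb B)$. From a countable weakly dense set of objects, choose an $\check F$ that minimizes this distance to within $M^{-1/2}$. With $\mu=\check F-F$, Plancherel's theorem gives $\mathbb E\|H*\mu\|_{L^2(\mathbb R^d)}\le C/\sqrt M$.

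For any observable with $\|X\|\le1$, Lemma 2 applied to $\sigma_X$ gives

$$|\operatorname{tr}X\rho(\mu)|\lesssim_n\|H*\mu\|_{L^2(\mathbb R^d)}+e^{-n}.$$

The same bound therefore holds for the trace norm of $\rho(\mu)$. Consequently,

$$\mathbb E\big\|\rho(\check F)^{\otimes N}-\rho(F)^{\otimes N}\big\|_{\rm tr}\lesssim_n\tau^{-1/2}+Ne^{-n},$$

which is at most $\epsilon$ for a $\tau$ of the stated size. Given any quantum procedure, sample the decision that it would produce on the known state $\rho(\check F)^{\otimes N}$. This uses only the camera data and increases the risk by at most $\epsilon$. ∎
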